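# Noisy Observations in Transition-Independent Average-Reward DEC-MDPs: Computable When Unichain and Aperiodic, Undecidable in General

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition-independent decentralized MDPs describe teams whose members control separate processes and share a reward. We study their average reward when the agents also observe one another. Call the observations *noisy* if some fixed joint observation is possible after every transition. With noisy observations, for any number of agents and any chain structure, finite-state controllers come arbitrarily close to the optimal gain. If in addition each local process is unichain and aperiodic, or is communicating, the gain and such controllers can be computed to any precision. For general multichain processes this is impossible. Even with two agents, each receiving one bit per stage through a fixed channel arbitrarily close to pure noise, no algorithm distinguishes a gain near 1 from a gain near 0. Without the noise assumption, approximation is undecidable already for unichain aperiodic processes.

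## 1 Introduction

Planning for a team whose members hold different information is much harder than planning for one decision maker [Bernstein *et al.*, 2002]. A standard response is to look for independence among the agents. In a transition-independent decentralized MDP (DEC-MDP), each agent controls and fully observes its own process, and the processes are tied together by a common reward [Becker *et al.*, 2004].

Petrik and Zilberstein [2007] introduced the average-reward version of this model. They proved that optimizing over stationary policies is NP-complete and gave mathematical programs for the task. Their agents receive no information about each other, and they named the removal of this assumption as the most important next step. Once an agent reacts to another, the joint state distribution no longer factors. Each agent also accumulates an unbounded private history that bears on what the others will do. Over a finite horizon, small departures from independence are known to restore NEXP-completeness [Allen and Zilberstein, 2009]. Under the average-reward criterion, the first question is whether near-optimal policies can be computed at all.

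Results for a single partially observing agent do not settle this question. The optimal gain of a POMDP cannot be approximated [Madani *et al.*, 2003], but the proof has a controller steer a state that it cannot see, which no agent in our model can do. On the positive side, finite memory is near-optimal in POMDPs [Chatterjee *et al.*, 2022], a result that builds on [Rosenberg *et al.*, 2002]. Approximation becomes decidable under ergodicity, Doeblin or revealing conditions [Chatterjee *et al.*, 2024; 2026; Asadi *et al.*, 2026]. These analyses use a single belief about the state, and agents with private observations have no such common belief.

This paper determines what observations do to the model in both the unichain and the multichain case. Section 2 gives the definitions. Section 3 shows that finite-state controllers are near-optimal whenever observations are noisy, with no recurrence assumption. Section 4 turns this into an algorithm for unichain aperiodic and for communicating local processes. It then proves our main result, that for multichain processes an arbitrarily faint sensor makes approximation undecidable. It also shows that the algorithm's noise assumption cannot be dropped. Section 5 applies the algorithm to a shared communication channel.

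## 2 Average Reward DEC-MDPs with Observations

We add an observation function to the model of [Petrik and Zilberstein, 2007] and allow any number of agents.

**Definition 2.1.** A *transition-independent DEC-MDP with observations* has $m$ agents and the following finite, rational data:

- a *local process* $(S_i,A_i,P_i)$ with a given initial state for each agent $i$, where the joint transition probability is $\prod_i P_i(s_i'\mid s_i,a_i)$;
- a distribution $O(o\mid s,a,s')$ over joint observations $o=(o_1,\dots,o_m)$ for each joint transition;
- a joint reward $R(s,a)\in[0,1]$.

At stage $t$, agent $i$ knows its own states up to stage $t$, and its own actions and observations $o_i$ from earlier stages. Its policy is any function of this history, possibly with private randomization. Rewards are not observed unless $O$ reports them.

**Definition 2.2.** The observations are *noisy* if there are a joint observation $o^\circ$ and a number $\eta\in(0,1)$ such that $O(o^\circ\mid s,a,s')\ge\eta$ for all $(s,a,s')$.

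This covers sensors whose joint readings all have positive probability, and message links that can all fail in the same stage. Observations may be private and correlated, and they may depend on all the agents at once.

**Definition 2.3.** The *gain* of a joint policy $\pi$ is
$$g(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbf E_\pi\Big[\sum_{t=0}^{T-1}R(s_t,a_t)\Big].$$
The *optimal gain* is $g^*=\sup_\pi g(\pi)$. We write $v_T$ for the largest expected average reward over the first $T$ stages.

A deterministic policy attains $v_T$, so $v_T$ can be computed by enumeration. A *finite-state controller* is a joint policy in which each agent uses finite memory and rational probabilities. It induces a finite Markov chain, so its gain is a true limit and can be computed exactly.

A local process is *unichain* if every stationary policy has one recurrent class, and *aperiodic* if all such classes are aperiodic. It is *communicating* if every state can be reached from every other.

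The multiple access broadcast channel is a natural example. Each device knows its own buffer, and it may also hear an unreliable indication that a collision has occurred. We return to this example in Section 5.

## 3 Basic Properties

This section shows that noisy observations make finite-state controllers near-optimal. The idea is to find one profitable stretch of a good policy and replay it forever. The difficulty is to restore the correlation between the agents' states and their private histories before each replay.

An *end component* of a local process is a nonempty set of state-action pairs that is closed under transitions and has a strongly connected graph [de Alfaro, 1997]. Distinct maximal end components share no state.

To handle periodicity, let $D$ be a common multiple of the periods of all maximal end components, and append the clock $t\bmod D$ to every local state. This changes neither $g^*$ nor $v_T$. We call the maximal end components of a clocked process its *classes*. A state-action pair that belongs to no class is an *exit*.

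The classes are easy to describe. A maximal end component $C$ of period $d$ has a labeling $c$ of its states by $\mathbb Z_d$ with the following property. For all large $r$, a path of length $r$ from $s$ to $s'$ exists in $C$ exactly when $r\equiv c(s')-c(s) \pmod d$. Hence $C\times\mathbb Z_D$ splits into $d$ classes according to $c(s)-t\bmod d$. There are no other classes, since every class projects onto an end component.

It follows that we can compute a multiple $B$ of $D$ and a number $\rho>0$ with this property. In every class, choosing uniformly among the actions of the class leads from any state with clock 0 to any state with clock 0 in exactly $B$ stages with probability at least $\rho$.

**Lemma 3.1.** *There is a computable $K$ such that, under every joint policy, the expected total number of exits taken by the agents is at most $K$.*

*Proof.* Fix an agent and let $e$ be the indicator of its exits. Consider the linear system
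$$f(s)-\sum_{s'}P_i(s'\mid s,a)f(s')\ge e(s,a)\qquad\text{for all }(s,a).$$
If it were infeasible, Farkas' lemma would give an invariant state-action distribution with positive weight on an exit. This is impossible, because the support of such a distribution is a union of end components. So a solution $f$ can be computed. Taking expectations and summing over stages bounds the agent's expected number of exits by $\max f-\min f$. Add these bounds over the agents. □

The next lemma says that, inside a class, an agent can imitate what it would have done from a different state.

**Lemma 3.2.** *Let $s,s'$ be states with clock 0 in a class $C$, and let $L$ be a multiple of $B$. Suppose a local policy that stays in $C$ and ignores observations leads from $s$ to the distribution $\mu$ in $L$ stages. Then another such policy leads from $s'$ in $L$ stages to a distribution within total variation distance $(1-\rho)^{L/B}$ of $\mu$.*

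*Proof.* Let $X$ be the set of states of $C$ with clock 0. For $f:X\to\mathbb R$, let $\Phi f(x)$ be the largest expected value of $f$ that can be obtained in exactly $B$ stages from $x$ while staying in $C$. We have $\max\Phi f\le\max f$. Uniform play gives $\min\Phi f\ge\rho\max f+(1-\rho)\min f$. Thus $\Phi$ contracts $\max f-\min f$ by the factor $1-\rho$.

The distributions $\mu'$ reachable from $s'$ in $L$ stages form a polytope. By the minimax theorem,
$$\min_{\mu'}\|\mu-\mu'\|_{TV}=\max_{f\in[0,1]^X}\big(\mu\cdot f-\Phi^{L/B}f(s')\big).$$
Since $\mu\cdot f\le\Phi^{L/B}f(s)$, the right side is at most $(1-\rho)^{L/B}$. □

When $\mu$ is rational, linear programming gives the imitating policy as a rational mixture of deterministic policies.

Noisy observations can be generated by tossing an independent coin at every stage. With probability $\eta$ the coin forces the observation $o^\circ$, and otherwise the observation is drawn from the residual distribution. An interval is a *blackout* if every one of its coins forces $o^\circ$. During a blackout the agents evolve independently, given their histories. A standard second-moment argument shows that a blackout can be planted at a fixed time at little cost.

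**Lemma 3.3.** *Fix a policy and $J$ disjoint intervals of $L$ stages. Let $\mathbf E_j$ denote expectation conditional on interval $j$ being a blackout. For every random variable $Z\in[0,1]$ there is a $j$ with*
$$\mathbf E_jZ\ge\mathbf EZ-(J\eta^L)^{-1/2}.$$

*Proof.* The number $N$ of blackouts among the intervals is binomial with mean $J\eta^L$. The average of $\mathbf E_jZ$ over $j$ equals $\mathbf E[ZN]/\mathbf EN$. This differs from $\mathbf EZ$ by at most $\sqrt{\operatorname{Var}N}/\mathbf EN\le(J\eta^L)^{-1/2}$. □

**Theorem 3.4.** *If the observations are noisy, then $v_T\to g^*$, and $g^*$ is the supremum of the gains of finite-state controllers.*

*Proof.* Fix a rational $\varepsilon\in(0,1)$. Choose, in order:

- a multiple $L$ of $B$ with $m(1-\rho)^{L/B}\le\varepsilon$;
- an integer $J\ge\varepsilon^{-2}\eta^{-L}$;
- a multiple $H$ of $D$ with $H\ge JL/\varepsilon$;
- an integer $T_0\ge H(K+1)/\varepsilon$.

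We prove that
$$\text{for every }T\ge T_0,\text{ some finite-state controller has gain at least }v_T-4\varepsilon.\tag{3.1}$$
This suffices. If $g_{\rm fin}\le g^*$ is the supremum over controllers, then (3.1) gives $g^*\le\limsup v_T\le g_{\rm fin}\le\liminf v_T$.

*Choosing a window.* Let $\pi$ be a deterministic policy attaining $v_T$. Divide the first $T$ stages into windows of $H$ stages and a final remainder. The *score* of a window is 0 if some agent takes an exit in it. Otherwise it is the reward collected in the window after its first $JL$ stages, divided by $H$.

The remainder contains at most $H$ reward. Windows with exits contain at most $HK$ in expectation, and the initial parts of the windows contain at most $\varepsilon T$. Hence some window has a score $Z$ with $\mathbf EZ\ge v_T-2\varepsilon$.

*Planting a blackout.* Split the first $JL$ stages of this window into $J$ intervals. By Lemma 3.3, $\mathbf E_jZ\ge v_T-3\varepsilon$ for some $j$. Let interval $j$ start at stage $t_0$, and let the window end just before stage $t_1$. Both numbers are multiples of $D$, and $t_1-t_0\le H$.

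Modify $\pi$ from stage $t_0$ on. An agent whose state at $t_0$ lies in a class replaces every exit by an action of that class. Call the result $\pi'$.

For a joint history $h=(h_1,\dots,h_m)$ at stage $t_0$, define $\psi(h)$ as follows. If some agent's state lies in no class, $\psi(h)=0$. Otherwise $H\psi(h)$ is the expected reward of $\pi'$ in stages $t_0+L,\dots,t_1-1$, given $h$ and a blackout in interval $j$. The two policies agree until an exit is taken, and the blackout is independent of $h$. Therefore
$$\mathbf E_\pi\psi(h)\ge v_T-3\varepsilon.\tag{3.2}$$

*Replaying the window.* The controller follows $\pi$ until $t_0$, and agent $i$ stores $h_i$. An agent whose state lies in no class plays a fixed action from then on. Any other agent considers the random $L$-stage path that $\pi'_i$ would generate after $h_i$ if all its observations were $o_i^\circ$. Let $\mu_i$ be the distribution of the endpoint. The agent repeats the following cycle of $t_1-t_0$ stages forever.

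1. For $L$ stages, ignore observations and steer toward $\mu_i$ using Lemma 3.2.
2. Privately sample an imaginary $L$-stage path from the law just described, conditioned on ending in the state actually reached.
3. Append this path to $h_i$, and follow $\pi'_i$ from that history with the real observations until the cycle ends.

If the state reached has $\mu_i$-probability zero, the agent completes the cycle with arbitrary actions of its class. Every cycle therefore begins at clock 0 in the same class. The construction uses finite memory and rational probabilities.

Suppose all agents are in classes, and condition on everything before a given cycle. The agents perform steps 1 and 2 independently. So the joint law of their imaginary paths is within $m(1-\rho)^{L/B}\le\varepsilon$ of the law of the true paths after $h$ during a blackout. Given the paths, step 3 has the same law as the true continuation. Since a cycle has at most $H$ stages,
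$$\text{the expected average reward of every cycle is at least }\psi(h)-\varepsilon.\tag{3.3}$$
The bound is trivial for the remaining histories $h$. Together, (3.2) and (3.3) prove (3.1). □

Enumerating controllers thus produces lower bounds that converge to $g^*$. The next section asks whether one can know when to stop.

## 4 Computing the Optimal Gain

All quantities in the preceding construction are computable, except for how large $T$ must be to bring $v_T$ close to $g^*$. We first bound it when no agent has a choice of class. We then show that no bound exists in general.

### 4.1 Unichain and Communicating Processes

**Theorem 4.1.** *Suppose the observations are noisy and each agent can reach only one class from its initial state. This holds in particular if each local process is unichain and aperiodic, or is communicating. Then, for every rational $\varepsilon>0$, one can compute $g^*$ within $\varepsilon$ and a finite-state controller with gain at least $g^*-\varepsilon$.*

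*Proof.* A unichain process has only one maximal end component, since two would give a stationary policy with two recurrent classes. If the process is aperiodic, that component has period 1 and yields one class. A communicating process is itself an end component, so the agent never leaves the class of its initial state. This verifies the two special cases.

Take the constants in the proof of Theorem 3.4, and a multiple $T_1$ of $D$ with $T_1>K/\varepsilon$. We claim that
$$|v_{T'}-g^*|\le7\varepsilon\qquad\text{for all }T'\ge\max\{T_0,(T_1+H)/\varepsilon\}.\tag{4.1}$$
The upper bound on $v_{T'}$ follows from (3.1). For the lower bound we may assume $g^*>7\varepsilon$.

There is some $T\ge T_0$ with $v_T\ge g^*-\varepsilon$. By (3.2), some history $h$ of positive probability has $\psi(h)\ge g^*-4\varepsilon>0$. At the end of $h$, every agent is therefore in its unique reachable class.

Build $h$ into a new policy. For $T_1$ stages, each agent acts arbitrarily until it reaches its class and then stays there. An agent that fails to arrive has taken $T_1$ exits, so by Lemma 3.1 all arrive with probability at least $1-\varepsilon$. The agents then run the replay cycles for $h$.

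Inequality (3.3) still applies, because its proof only requires each agent to start the cycle at clock 0 in the right class. Complete cycles cover at least $(1-\varepsilon)T'$ of the first $T'$ stages. Hence $v_{T'}\ge(1-\varepsilon)^2(g^*-5\varepsilon)\ge g^*-7\varepsilon$, which proves (4.1).

The algorithm computes $v_{T'}$ for such a $T'$. It then enumerates controllers until one has gain at least $v_{T'}-4\varepsilon$, which happens by (3.1). Rescaling $\varepsilon$ completes the proof. □

### 4.2 Multichain Processes

The observations in our main result are very simple. Every local transition has a *color* in $\{+1,-1\}$, written $\pm$. Two agents have *$\delta$-sensors* if each observes the color of the other's transition, flipped independently with probability $(1-\delta)/2$. For $0<\delta<1$ these observations are noisy. For $\delta=0$ they carry no information.

**Theorem 4.2.** *Fix rationals $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$. For transition-independent DEC-MDPs with two agents, aperiodic local processes, rewards in $\{0,1\}$ and $\delta$-sensors, no algorithm distinguishes $g^*\ge1-\varepsilon$ from $g^*\le\varepsilon$. The same holds if both sensor readings are shown to both agents.*

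We use the following published result. A probabilistic automaton has an initial state, a set of accepting states, and a rational stochastic matrix for each letter. Write $\operatorname{acc}(w)$ for its probability of accepting the word $w$.

**Theorem 4.3** ([Madani *et al.*, 2003], building on [Condon and Lipton, 1989]). *For every fixed $\xi\in(0,1/2)$, no algorithm distinguishes automata with $\operatorname{acc}(w)>1-\xi$ for some $w$ from automata with $\operatorname{acc}(w)\le\xi$ for all $w$.*

The first step moves this problem to products of two almost uniform matrices. Passing from a threshold to the boundedness of matrix products is an idea of [Blondel and Tsitsiklis, 2000], and a related question about likelihood ratios is treated in [Chistikov *et al.*, 2020]. Hiding signed weights in positive matrices goes back to [Turakainen, 1969]; see also [Rote, 2024].

**Lemma 4.4.** *Given a probabilistic automaton and a rational $\kappa\in(0,1)$, one can compute $n$ and rational $n\times n$ matrices $Q_+,Q_-$, with all entries in $[(1-\kappa)/n,(1+\kappa)/n]$, that have the following property. Let $\nu$ be the uniform row vector and put*
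$$F(y)=\nu Q_{y_1}\cdots Q_{y_t}\mathbf 1\qquad\text{for }y\in\{+,-\}^t.$$
*If $\operatorname{acc}(w)\le1/2$ for all $w$, then $F(y)\le1$ for all $y$. Otherwise $F$ is unbounded.*

*Proof.* Let the letters be $1,\dots,d$. Encode $w=w_1\cdots w_r$ by the sign string
$$u(w)=(+)^{d+1}\;(-)(+)^{w_1}\cdots(-)(+)^{w_r}\;(-)(-).$$
Set $\phi(u(w))=\operatorname{acc}(w)-1/2$, and let $\phi$ vanish on all other strings. Running a deterministic parser of this code together with the automaton gives a rational representation $\phi(y)=\alpha M_{y_1}\cdots M_{y_t}\omega$. Here parse errors have weight zero, and a completed parse has final weight $\pm1/2$ according to acceptance.

For $\gamma>0$ and $\sigma\in\{+,-\}$, define a linear map $U_\sigma$ on row vectors $(x_0,x)$ by
$$(x_0,x)\mapsto(x_0+x'\omega,\;x'),\qquad x'=\gamma(x+x_0\alpha)M_\sigma.$$
Let $n$ be the dimension of this space. Start from $(1,0)$ and apply $U_{y_1},U_{y_2},\dots$. The first coordinate $F_t$ after $t$ steps satisfies $F_0=1$ and
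$$F_t=F_{t-1}+\sum_{s<t}\gamma^{t-s}F_s\,\phi(y_{s+1}\cdots y_t).\tag{4.2}$$

Let $V$ be a rational matrix whose first row is $\nu$ and whose other rows form a basis of the vectors with sum zero. Put $Q_\sigma=V^{-1}U_\sigma V$. If $e$ is the first unit vector, then $e^TV=\nu$ and $V\mathbf 1=e$, so $F(y)=F_t$. As $\gamma\to0$ we have $U_\sigma\to ee^T$, and hence $Q_\sigma\to\mathbf 1\nu$. Choose a rational $\gamma$ small enough for the required entry bounds. All values of $F$ are then positive.

If $\phi\le0$ everywhere, (4.2) shows that $F_t$ is nonincreasing, so $F\le1$. Suppose instead that $\phi(u)>0$ for a codeword $u$. A codeword contains $d+1$ consecutive plus signs only at its start, and two consecutive minus signs only at its end. Thus the only substrings of $u^r$ that are codewords are its $r$ copies of $u$. By (4.2), $F(u^r)=(1+\gamma^{|u|}\phi(u))^r\to\infty$. □

The reduction poses a rendezvous problem in the spirit of coordinated attack [Halpern and Moses, 1990]. The agents are rewarded only if they take an irreversible action at nearly the same time. Agent 1 is rarely able to take it. It knows when it is able, but at those times it has no control over its colors. Waiting costs nothing under the average-reward criterion, so agent 2 can wait for any string of readings, however unlikely, that shows agent 1 to be ready. Such strings exist exactly when $F$ is unbounded.

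*Proof of Theorem 4.2.* Apply Lemma 4.4 with $\kappa=\min\{\delta,1/8\}$. Choose an integer $b$, an even integer $k$ and a rational $p>0$, in this order, so that
$$2^{-b}\le\frac\varepsilon2,\qquad\theta:=e^{-k\delta^2/2}\le\frac{\varepsilon}{60+2b},\qquad(2\ell+1)\Lambda^{2\ell}p\le\frac\varepsilon2,$$
where $\ell=bk$ and $\Lambda=(1+\delta)/(1-\delta)$. Below, all unspecified colors are $-$. An action that is not listed for a state behaves like that state's default action.

*Committing.* When an agent plays *commit*, its transition draws a uniform secret in $\{+,-\}^b$. Its next $\ell$ transitions display the secret, with each bit used as the color $k$ times. Its following action is a guess in $\{+,-\}^b$, and it moves to an absorbing state that records the secret and the guess. The reward is 1 when both agents are absorbed and each has guessed the other's secret, and 0 otherwise. The gain of a policy is therefore the probability of this outcome.

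*Agent 2.* It starts in a waiting state. There it can commit, or stay with a color of its choice.

*Agent 1.* It starts at a *hub*. It also has states $(q,j)$ with $0\le q\le n$ and $0\le j\le k$. Those with $q=0$ form the *decoy corridor*, and the others form the *true corridor*. Each state $(q,0)$ has two copies, so that the transition into it can have a random color.

- At the hub the agent can wait or *enter*. Entering has color $+$. It leads to $(0,k)$ with probability $1-p$, and to each $(q,k)$ with $q\ge1$ with probability $p/n$.
- From $(q,j)$ with $j<k$ it moves to $(q,j+1)$ with color $+$. These are *filler* transitions.
- From $(0,k)$ it moves to $(0,0)$ with probability $3/4$ and a uniformly random color.
- From $(q,k)$ with $q\ge1$ it moves to $(q',0)$, for $q'\ge1$, with probability $\frac38(Q_+(q,q')+Q_-(q,q'))$. The color is random with mean
$$\frac1\delta\cdot\frac{Q_+(q,q')-Q_-(q,q')}{Q_+(q,q')+Q_-(q,q')}\in[-1,1].$$
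- With the remaining probability, which is at least $5/32$, a state $(q,k)$ leads to the hub.
- In a state $(q,k)$ with $q\ge1$, and nowhere else, the agent may commit instead.

A transition into a state $(q,0)$ is a *letter* transition. In the true corridor, the probability of moving from $q$ to $q'$ with sensor reading $\sigma$ is $\frac38Q_\sigma(q,q')$. Suppose the agent enters and does not commit. The probability that it makes $j$ letter transitions without returning, with readings $y\in\{+,-\}^j$, is
$$p\,(3/8)^jF(y)\ \text{ in the true corridor},\qquad(1-p)(3/8)^j\ \text{ in the decoy}.\tag{4.3}$$

Both local processes are aperiodic. A recurrent class is either a single state or contains the hub and the decoy. In the latter case it has cycles of lengths $2$ and $k+3$, which are coprime.

*If $F\le1$, then $g^*\le\varepsilon$.* We let both agents see both readings, which can only help them. Fix a policy. Let $y_t$ and $z_t$ be the readings of the colors of agents 1 and 2 at stage $t$, and let $\tau_1,\tau_2$ be the stages at which they commit.

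For a fixed sequence $z$, let $\mathbf P^z$ be the law of agent 1's path and of $y$ when $z$ is supplied from outside. The probability of a joint history is a product of two factors, each collecting one agent's action, transition and sensor-noise probabilities. Consequently, given $y_{<T}$, $z_{<T}$ and agent 2's path up to stage $T$, agent 1's path has law $\mathbf P^z(\cdot\mid y_{<T})$.

Let $G_u$ and $D_u$ be the events that at stage $u$ agent 1 is in the true corridor and in the decoy, respectively. Decompose both events by the stage of the last entry and the history up to that entry. Entry and filler readings contribute the same factor to both. The option to commit only removes paths from $G_u$. Thus (4.3) and $F\le1$ give
$$\mathbf P^z(G_u,y_{<u})\le\frac p{1-p}\,\mathbf P^z(D_u,y_{<u}),$$
and so $\mathbf P^z(G_u\mid y_{<u})\le p$. Given any past, each value of a further reading has probability between $(1-\delta)/2$ and $(1+\delta)/2$. By Bayes' rule,
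$$\mathbf P^z(G_u\mid y_{<T})\le\Lambda^{T-u}p\qquad\text{for }T\ge u.$$

The event $\tau_1=u$ implies $G_u$. Condition on $\tau_2=t$, take $T=t+\ell$, and sum over $u$ with $|u-t|\le\ell$. The probability that both agents commit within $\ell$ stages of each other is then at most $(2\ell+1)\Lambda^{2\ell}p\le\varepsilon/2$.

If they commit further apart, the earlier agent guesses before the later secret is drawn. It is right with probability $2^{-b}\le\varepsilon/2$. Hence the gain is at most $\varepsilon$.

*If $F$ is unbounded, then $g^*\ge1-\varepsilon$.* Here each agent uses only its reading of the other. Choose $y^*$ with $F(y^*)\ge1/(p\theta)$, and let $N$ be its length.

The agents play in rounds of fixed length. Agent 1 enters at the first stage of a round and otherwise waits whenever it is at the hub. Then come $N$ blocks, each with one letter stage and $k$ filler stages. In the filler stages, agent 2 shows $+$ if all letter-stage readings so far in the round agree with $y^*$, and $-$ otherwise.

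After the last block, each agent applies the same test to its readings. The test *passes* if, for every $j\le N$, the readings in the filler stages of the last $j$ blocks have a positive sum. Hoeffding's inequality gives two bounds:

- If all the observed filler colors are $+$, the test fails with probability at most $\sum_{j\ge1}\theta^j\le2\theta$.
- If those in the last $j$ blocks are all $-$, it passes with probability at most $\theta^j$.

Agent 1 now commits if it is in the true corridor and its test passes. Agent 2 commits if it has read exactly $y^*$ and its test passes. The round ends with a long pause that lets agent 1 return to the hub.

Let $\lambda_j$ and $\lambda'_j$ be the two probabilities in (4.3) for the first $j$ letters of $y^*$, and write $\lambda=\lambda_N$. The choice of $y^*$ gives $\lambda'_N\le\theta\lambda$. The row sums of $Q_\pm$ are at least $7/8$, so
$$\lambda_{N-j}\le4^j\lambda,\qquad\lambda'_{N-j}\le4^j\lambda.$$
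Make the pause long enough that agent 1 is still in a corridor at its end with probability at most $\theta\lambda$.

A round *succeeds* if both agents commit, which has probability at least $(1-4\theta)\lambda\ge\lambda/2$. It *fails* if exactly one commits or if agent 1 is still in a corridor at its end. The table lists all ways to fail, using $\sum_{j\ge1}(4\theta)^j\le8\theta$.

| Event | Probability at most |
|---|---|
| Agent 1 stays in the true corridor and $y^*$ is read, but a test fails | $4\theta\lambda$ |
| Agent 1 commits, but the first mismatch was in block $N-j+1$ for some $j$ | $\sum_j\lambda_{N-j}\theta^j\le8\theta\lambda$ |
| Agent 2 commits while agent 1 is in the decoy | $\lambda'_N\le\theta\lambda$ |
| Agent 2 commits, but agent 1 returned in block $N-j+1$ for some $j$ | $\sum_j(\lambda_{N-j}+\lambda'_{N-j})\theta^j\le16\theta\lambda$ |
| Agent 1 is in a corridor after the pause | $\theta\lambda$ |

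A round thus fails with probability at most $30\theta\lambda$. If it neither succeeds nor fails, both agents are back in their initial states. So, with probability at least $1-60\theta$, a success occurs before any failure.

After a success, each agent decodes the other's secret by $b$ majority votes, each wrong with probability at most $\theta$. The gain is at least $1-(60+2b)\theta\ge1-\varepsilon$.

Both bounds hold whether or not the readings are shared. The theorem now follows from Lemma 4.4 and Theorem 4.3. □

**Corollary 4.5.** *For two agents with $\delta$-sensors, $0<\delta<1$, a finite-state controller with gain at least $g^*-1/2$ always exists. However, no computable function of the instance bounds the description length of the smallest one.*

*Proof.* Existence follows from Theorem 3.4. Given a computable bound, we could evaluate all controllers up to that length and distinguish $g^*\ge0.9$ from $g^*\le0.1$. This contradicts Theorem 4.2. □

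### 4.3 Observations without Noise

It remains to show that the noise assumption in Theorem 4.1 is needed.

**Proposition 4.6.** *Fix $\varepsilon\in(0,1/2)$. If arbitrary observation functions are allowed, no algorithm distinguishes $g^*\ge1-\varepsilon$ from $g^*\le\varepsilon$, even for two agents with unichain aperiodic local processes.*

*Proof.* Take an automaton from Theorem 4.3 with $\xi=\varepsilon/2$, and an integer $M\ge2/\varepsilon$. Agent 1 has one action. At each stage it draws a uniformly random symbol, either a letter or a reset symbol $\#$, and updates the automaton state accordingly. It also replaces a number $r\in\mathbb Z_M$ by a fresh uniform $r'$. It starts in an extra state, whose outgoing transition is a reset that produces a blank observation. This process is unichain and aperiodic.

Agent 2 has one state. Its action consists of a guess, which earns reward 1 if it equals $r$, and one of three modes:

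- *read* shows the symbol just drawn;
- *track* shows $r'-r$;
- *peek* shows $r'$ if the automaton state before the transition is accepting, and an independent uniform number otherwise.

If $\operatorname{acc}(w)>1-\xi$, agent 2 reads until it sees $\#w$, peeks once, and then tracks forever. Its gain is at least $1-\xi$.

Suppose instead that $\operatorname{acc}\le\xi$ everywhere, and reveal all symbols to agent 2. Since $r'$ is fresh, every track or peek observation is uniform and independent of the earlier observations and of the automaton's path. Given the symbols and agent 2's history, that path therefore has its prior law, and each of its states is accepting with probability at most $\xi$. Given the path as well, the current $r$ is uniform, unless the last non-tracking stage was a peek at an accepting state. Here stage 0 counts as a read. Every guess after stage 0 is thus right with probability at most $\xi+1/M\le\varepsilon$. □

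## 5 Application

Consider the broadcast channel in the form studied by Petrik and Zilberstein [2007]. Each device has a finite buffer. Sending removes one message from it, and collisions and overflows are penalized through the joint reward. Now give the devices feedback, such as private collision indicators or reports on other buffers.

**Corollary 5.1.** *Suppose that at each device, in each stage, both a single arrival and no event have positive probability. Suppose also that in every stage all feedback is lost with positive probability. Then, for any number of devices, the optimal gain and a near-optimal finite-state protocol can be computed to any precision.*

*Proof.* A device can raise its buffer level by waiting and lower it by sending, so its process is communicating. Total loss of feedback serves as $o^\circ$. Rescale the rewards to $[0,1]$ and apply Theorem 4.1. □

The benchmark includes all history-dependent protocols, among them those that use deliberate collisions to pass information.

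## 6 Conclusion

Noisy observations preserve a useful structure in transition-independent DEC-MDPs. Finite-horizon values converge, and finite-state controllers approach the optimal gain. Computing such controllers is possible when each agent has a single class to settle in. It is impossible in general, however faint the sensors are, because agents may have to wait for arbitrarily rare evidence before acting irreversibly together.

Several questions remain. The horizon in Theorem 4.1 is very large, and we have not determined the complexity of that case. The reduction in Theorem 4.2 uses exact transition probabilities, so it says nothing about randomly perturbed instances. Finally, we do not know whether the gain is computable when each agent's class is drawn at the first stage and never changes. That case includes questions about distilling noisy nonlocal correlations, of the kind studied in [Brunner and Skrzypczyk, 2009].
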